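# Multi-Robust Learning for Every Group and Every Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an adversary, one predictor can compete on each of many overlapping groups with the hypothesis that is best for that group, and can do so for all loss functions at once. Under adversarial perturbations, much less is known. The multi-robust learner of Ahmadi, Blum, Montasser and Stangl (2024) compares every group to the optimal *worst-group* error, for the 0-1 loss and finitely many perturbations. They asked whether this guarantee can be strengthened.

We first answer their question. Competing with each group's own best hypothesis is possible, for all distributions, exactly when no outsider can be perturbed to look like a group member. In general, the hypothesis must also be charged for its errors on such perturbations. We show that this charge suffices and cannot be discounted by any constant factor. Next, we prove our main theorem: for arbitrary perturbation sets and binary labels, a single deterministic predictor meets this benchmark for **every group and every bounded loss simultaneously**. It is learned from $\tilde O(d/\varepsilon^2)$ examples, where $d$ is the total VC dimension of the hypotheses and the groups. Up to logarithms, this many examples are already needed for the 0-1 loss with no adversary. For finitely many groups and perturbations, we also obtain the guarantee in polynomial time from an ordinary ERM oracle.

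## 1 Introduction

An adversary who perturbs inputs at test time can choose whom to attack. A small average robust risk therefore offers little protection to a subpopulation on which the errors concentrate. The cost of an error also varies between users of a predictor, and is often unknown at training time.

Both concerns are well understood when there is no adversary. Multi-group learning gives every group the accuracy of its own best hypothesis (Rothblum and Yona, 2021). Omniprediction gives a single score that is nearly optimal for every loss after post-processing (Gopalan et al., 2022). Panprediction achieves both (Balakrishnan et al., 2026).

Ahmadi et al. (2024), motivated by defenses against patch attacks, introduced *multi-robust learning*. Their benchmark is the same for all groups: the smallest worst-group robust error in the hypothesis class. One hard group thus weakens the guarantee for everyone. They pointed out this gap with multi-group learning and left open whether their bounds can be strengthened.

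There are three obstacles. First, groups describe the natural example, whereas the predictor sees only a perturbation, which may be shared by members of different groups. Second, robust losses of a VC class need not converge uniformly, and the sets of perturbations of the groups can have infinite VC dimension even when the groups are singletons. Third, a randomized predictor cannot be rounded independently at each input, because the adversary will find an input that was rounded the wrong way.

**Our Contributions.** In Section 3 we show how far the benchmark can be strengthened. The *spillover* of a hypothesis on a group is its loss on outsiders, counting only perturbations that could also have come from a member. We learn a deterministic classifier whose robust risk on each group is nearly at most the risk plus the spillover of any hypothesis on that group (Theorem 2). This holds for any label set, any perturbation sets, and infinite families of overlapping groups. The coefficient one on the spillover is optimal (Theorem 1).

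In Section 4 we prove our main result, Theorem 5. For binary labels, one learned score meets this benchmark for all groups and all bounded losses, against an adversary who knows the score and the loss. The sample complexity is optimal up to logarithms and does not depend on the perturbation sets. To our knowledge, even the case of one group is new: it shows that omnipredictors for adversarial risk can be learned. With three labels, such predictors need not exist (Example 2). Finally, Theorem 9 gives a polynomial-time version using an ERM oracle.

### 1.1 Related Work

**Adversarially Robust Learning.** Montasser, Hanneke and Srebro (2019) proved that VC classes are robustly learnable. Montasser (2026) and Hanneke and Shaeiri (2026) reduced the sample complexity to linear in the VC dimension, the latter with optimal agnostic rates. These results concern one loss and one population. We use the bagging argument of Hanneke and Shaeiri in Lemma 3. Feige, Mansour and Schapire (2015) and Attias, Kontorovich and Mansour (2022) study finite perturbation sets. Their techniques enter Theorem 9.

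**Multi-group Learning.** Tosh and Hsu (2022) and Globus-Harris, Kearns and Roth (2022) build decision lists by prepending a rule whenever it helps some group. Zhang, Hsu and Balakrishnan (2026) improve the sample complexity of this method using differential privacy. Okoroafor (2026) gives sample-optimal learners using ERM. We use both the prepending operation and the idea that privacy gives generalization.

**Omniprediction.** Omnipredictors were first derived from multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Noarov and Roth (2026) obtain deterministic omnipredictors and panpredictors at optimal rates. These works have no test-time adversary. Section 4.1 gives a closer comparison.

## 2 Setup and Notation

Let $\mathcal D$ be an unknown distribution on $\mathcal X\times\mathcal Y$. A known map $\mathcal U$ assigns to each $x$ a nonempty, possibly infinite, set of perturbations $\mathcal U(x)\subseteq\mathcal X$. Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a hypothesis class and $\mathcal G\subseteq 2^{\mathcal X}$ a family of groups. Write $\mathcal U(G)=\bigcup_{x\in G}\mathcal U(x)$.

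We let $\mathrm{vc}(\mathcal H)$ be the VC dimension of the sets $\{(z,y):h(z)\ne y\}$, which is the usual VC dimension for binary labels. Put
$$d=\max\{1,\ \mathrm{vc}(\mathcal H)+\mathrm{vc}(\mathcal G)\}.$$
We assume that the events and functions below are measurable, as is automatic on countable domains. A supremum of losses over the empty set is $0$.

For a set of actions $\mathcal A$, a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ and a predictor $f:\mathcal X\to\mathcal A$, define the robust risk on $G$ and the spillover by
$$L^\ell_G(f)=\mathbb E\Big[\mathbf 1[x\in G]\sup_{z\in\mathcal U(x)}\ell(f(z),y)\Big],$$
$$\mathrm{Spill}^\ell_G(f)=\mathbb E\Big[\mathbf 1[x\notin G]\sup_{z\in\mathcal U(x)\cap\mathcal U(G)}\ell(f(z),y)\Big].$$
Dividing $L_G^\ell$ by $\Pr[x\in G]$ gives the conditional robust risk. We omit $\ell$ for the 0-1 loss. The benchmark in Section 3 is
$$\mathsf{OPT}_G=\inf_{h\in\mathcal H}\big(L_G(h)+\mathrm{Spill}_G(h)\big).$$

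Call $(x,y)$ *unsafe* for $(h,G)$ if $h(z)\neq y$ for some $z\in\mathcal U(x)\cap\mathcal U(G)$, and *safe* otherwise. Then $L_G(h)+\mathrm{Spill}_G(h)$ is the probability of an unsafe example. Thus $h$ is charged only for mistakes at inputs that could have come from $G$. For metric balls of radius $r$, only examples within distance $2r$ of $G$ matter.

A group is *closed* if $\mathcal U(x)\cap\mathcal U(G)=\emptyset$ for all $x\notin G$. Closed groups have no spillover. The group $\mathcal X$ is always closed, and every group is closed when $\mathcal U(x)=\{x\}$.

## 3 Competing with the Best Hypothesis for Every Group

We start with an example in which the usual multi-group benchmark $\inf_h L_G(h)$ cannot be learned, although a perfectly robust predictor exists.

**Example 1.** Take distinct points $x_i,x_i',z_i$ for $i\le N$, with $\mathcal U(x_i)=\{x_i,z_i\}$ and $\mathcal U(x_i')=\{x_i',z_i\}$. Let $G=\{x_i\}_i$ and $G'=\{x'_i\}_i$, and let $\mathcal H$ consist of the two constants. Let $\mathcal D$ be uniform on $N$ examples, the $i$th being $(x_i,1)$ or $(x_i',0)$ according to a fair coin.

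Each group has a perfect hypothesis, and a predictor that knows the coins has zero robust risk. However, $n$ examples leave at least $N-n$ coins unseen, and the learner must guess the labels of the corresponding $z_i$. Hence $L_G(f)+L_{G'}(f)\ge(1-n/N)/2$ in expectation.

In fact, an obstruction appears whenever a group fails to be closed.

**Theorem 1.** *Let $\mathcal Y=\{0,1\}$ and let $\mathcal H$ contain both constants. Suppose that $\mathcal G$ covers $\mathcal X$ and contains a group that is not closed.*

*(a) There is a distribution on which every $f$ has a group $G$ with $L_G(f)\ge\inf_hL_G(h)+1/6$.*

*(b) If $\mathcal X\in\mathcal G$, then for every $\alpha\in[0,1)$ there are $\varepsilon>0$ and a distribution on which every $f$ has a group $G$ with*
$$L_G(f)>\inf_h\big(L_G(h)+\alpha\,\mathrm{Spill}_G(h)\big)+\varepsilon.$$

*Both statements also hold for the expected risk of a randomized predictor.*

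The proof is in Appendix A.1. We next show that $\alpha=1$ is always achievable.

A *rule* is a map $r:\mathcal X\to\mathcal Y\cup\{\bot\}$. A finite word $w=r_1\cdots r_t$ of rules defines a decision list $f_w$. On input $z$, it returns the first $r_i(z)\ne\bot$, or a fixed default label if there is none.

> **Algorithm 1.** Input: independent samples $S_0,S_1$ of size $n$, and $\eta\in(0,1]$.
>
> 1. Construct the finite set of rules $\mathcal R=\mathcal R(S_0)$ of Lemma 3.
> 2. Draw a finite word $w$ over $\mathcal R$ with probability proportional to
> $$(2|\mathcal R|)^{-|w|}\exp\Big(-\frac\eta8\sum_{(x,y)\in S_1}\sup_{z\in\mathcal U(x)}\mathbf 1[f_w(z)\ne y]\Big).$$
> 3. Output $f=f_w$.

**Theorem 2.** *For any label set, any $\mathcal U$, any $\mathcal D$ and $n\ge2$, with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$L_G(f)\le(1+\eta)\,\mathsf{OPT}_G+O\Big(\frac{d\ln^2n+\ln(1/\delta)}{\eta n}\Big)\qquad\text{for all }G\in\mathcal G.$$

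Together with Theorem 1(a), this gives a dichotomy. For binary VC classes containing the constants, and VC families of groups covering $\mathcal X$, the usual multi-group benchmark is robustly learnable if and only if every group is closed.

**Remark 1.** Since $L_G(f)\le\Pr[x\in G]$, the term $\eta\,\mathsf{OPT}_G$ can be replaced by $\eta\Pr[x\in G]$. Taking $\eta=\varepsilon/2$, we see that $\tilde O((d+\ln(1/\delta))/(\gamma\varepsilon^2))$ examples give conditional excess risk $\varepsilon$ on all groups of mass at least $\gamma$. Unconditional excess risk $\varepsilon$ on all groups needs no factor $1/\gamma$.

These rates are nearly optimal even without an adversary. The classical agnostic lower bound (Anthony and Bartlett, 1999), applied inside one group of mass $\gamma$, gives $\Omega(\mathrm{vc}(\mathcal H)/(\gamma\varepsilon^2))$. It also gives $\Omega(\mathrm{vc}(\mathcal G)/\varepsilon^2)$ when $\mathcal H$ consists of the two constants. Indeed, on a set shattered by $\mathcal G$, the two regions of the Bayes classifier are groups.

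**Remark 2.** The double-masking defense of Xiang, Mahloujifar and Mittal (2022) withstands every patch on an image whose two-mask versions are all classified correctly. This holds image by image. Taking $\mathcal U(x)$ to be the two-mask versions of $x$, Theorem 2 therefore bounds the error under patch attacks on every group.

### 3.1 Comparison with Prior Work on Multi-Robustness

The deterministic classifier of Ahmadi et al. (2024) has conditional robust risk about twice the optimal worst-group risk. Its sample complexity scales as $\varepsilon^{-6}$ and requires finitely many groups and perturbations. Theorem 2 has a separate benchmark for each group, no factor two, and no finiteness requirement. On closed groups our benchmark is at least as strong as theirs. When the spillover is large, the two are incomparable.

Our classifier is never told the groups of the natural example. Unlike theirs, it does use the definitions of the groups, and this is unavoidable. If $\mathcal H$ consists of constants and two closed groups have opposite labels, then both benchmarks are zero, while every function of the predictions of $\mathcal H$ is constant.

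### 3.2 Proof of Theorem 2

The proof uses two lemmas, proved in Appendices A.2 and A.3. The first replaces the ideal rules "use $h$ on $\mathcal U(G)$" by finitely many.

Say that $r$ *imitates* $(h,G)$ at $(x,y)$ if the example is unsafe for $(h,G)$, or if both of the following hold:

- $r(z)\in\{y,\bot\}$ for all $z\in\mathcal U(x)$;
- if $x\in G$, then $r(z)=y$ for all $z\in\mathcal U(x)$.

**Lemma 3.** *A sample $S$ of size $n\ge2$ determines a set of rules $\mathcal R(S)$ with $\ln|\mathcal R(S)|=O(d\ln^2n)$ and the following property. For every fixed $\mathcal D$ and $(h,G)\in\mathcal H\times\mathcal G$, with probability at least $1-\delta$ over $S\sim\mathcal D^n$, some $r\in\mathcal R(S)$ imitates $(h,G)$ outside a set of mass $O((d\ln^2n+\ln(1/\delta))/n)$.*

The ideal rules may have infinite VC dimension. To get around this, we learn on pairs $(x',z)$, where $x'$ is a possible origin of $z$. On such pairs the dimension is $O(d)$. We discard the origin only after all votes have been taken.

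The second lemma says that the exponential mechanism (McSherry and Talwar, 2007), run on words, finds a local optimum of the population loss. Write $\Delta^+$ and $\Delta^-$ for the positive and negative parts of $\Delta$.

**Lemma 4.** *Fix an alphabet of $M$ moves, a loss $\lambda(w,\xi)\in[0,1]$ for every finite word $w$ and example $\xi$, and $\eta\in(0,1]$. Draw $S\sim\mathcal D^n$, and then draw $w$ with probability*
$$Q_S(w)\propto(2M)^{-|w|}\exp\Big(-\frac\eta8\sum_{\xi\in S}\lambda(w,\xi)\Big).$$
*Let $\Delta_{w,r}=\lambda(w,\cdot)-\lambda(rw,\cdot)$. With probability at least $1-\delta$, every move $r$ satisfies*
$$\mathbb E_{\mathcal D}\,\Delta_{w,r}^+\le(1+\eta)\,\mathbb E_{\mathcal D}\,\Delta_{w,r}^-+\frac{16\ln(2M^2/\delta)}{\eta n}.$$

*Proof of Theorem 2.* By the packing bound of Haussler (1995), $\mathcal G$ can be partitioned into at most $e(d+1)(2en)^d$ cells such that $\Pr[x\in G\triangle G']\le2/n$ within each cell. In each cell, choose a group $G^*$ and a hypothesis $h^*$ such that
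$$\Pr[\text{unsafe for }(h^*,G^*)]\le\mathsf{OPT}_G+1/n\quad\text{for every }G\text{ in the cell}.$$
An arbitrary representative would not do, since nearby groups can have very different spillover. These choices depend on $\mathcal D$ but not on the samples.

By Lemma 3 and a union bound, with probability at least $1-\delta/2$ every representative pair is imitated by a rule outside a set of mass $O((d\ln^2n+\ln(1/\delta))/n)$. Condition on $S_0$, and apply Lemma 4 to the robust loss of $f_w$ with failure probability $\delta/2$. Let $\kappa$ be its additive term.

Fix a representative and its rule $r$. Let $\mathrm{Bad}$ be the set of examples that are unsafe or at which imitation fails. Let $\mathrm{Err}$ be the set on which $f$ makes a robust error. Outside $\mathrm{Bad}$, prepending $r$ creates no error, and it repairs every error in $G^*$. Lemma 4 therefore gives
$$\Pr[(G^*\cap\mathrm{Err})\setminus\mathrm{Bad}]\le(1+\eta)\Pr[\mathrm{Bad}\setminus\mathrm{Err}]+\kappa.$$
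Adding $\Pr[\mathrm{Bad}\cap\mathrm{Err}]$ to both sides yields $L_{G^*}(f)\le(1+\eta)\Pr[\mathrm{Bad}]+\kappa$. Finally, $L_G(f)\le L_{G^*}(f)+2/n$ for every $G$ in the cell. ∎

## 4 Multi-Robustness Guarantees for All Losses

In this section $\mathcal Y=\{0,1\}$, and we assume that $\mathcal H$ contains both constants. Adding them raises its dimension by at most two. We identify a binary classifier with the set on which it predicts $1$.

We learn a score $p:\mathcal X\to[0,1]$. A user with loss $\ell$ treats $p(z)$ as the probability of label $1$ and takes the action $a_\ell(p(z))$, where
$$a_\ell(q)\in\operatorname*{argmin}_{a\in\mathcal A}\ (1-q)\,\ell(a,0)+q\,\ell(a,1).$$
We allow every action set and every $[0,1]$-valued loss for which these minima are attained, with any fixed tie-breaking.

**Definition 1 (Benchmark for a loss).** Let $t_\ell(a)=\ell(a,0)-\ell(a,1)$. Let $\mathcal H_\ell$ consist of all $h:\mathcal X\to\mathcal A$ such that $\{z:t_\ell(h(z))>s\}\in\mathcal H$ for every $s$. Define
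$$\mathsf{OPT}^\ell_G=\inf_{h\in\mathcal H_\ell}\big(L_G^\ell(h)+\mathrm{Spill}_G^\ell(h)\big).$$

For the 0-1 loss, $\mathcal H_\ell=\mathcal H$. If $\mathcal H$ is the class of open and closed halfspaces and $t_\ell$ is monotone, then $\mathcal H_\ell$ contains every generalized linear model with any monotone link. This covers the squared and absolute losses on $[0,1]$, and bounded versions of the hinge and logistic losses.

**Theorem 5 (Main theorem).** *Let $\mathcal U$ and $\mathcal D$ be arbitrary, $n\ge2$ and $\eta\in(0,1]$. From $O(n\ln n)$ examples, Algorithm 2 outputs a deterministic score $p$ such that, with probability at least $1-\delta$, simultaneously for all $G\in\mathcal G$ and all losses $\ell$,*
$$L^\ell_G(a_\ell\circ p)\le(1+\eta)\,\mathsf{OPT}^\ell_G+O\Big(\frac{\ln n\,\big(d\ln^2n+\ln(1/\delta)\big)}{\eta n}\Big).$$
*In particular, $\tilde O((d+\ln(1/\delta))/\varepsilon^2)$ examples give excess risk $\varepsilon$ for all groups and losses. With $\tilde O((d+\ln(1/\delta))/(\gamma\varepsilon^2))$ examples, the conditional excess risk is at most $\varepsilon$ on all groups of mass at least $\gamma$.*

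The restriction to two labels is necessary, even for a single group and a known distribution.

**Example 2.** Let $(x_1,1),(x_2,2),(x_3,3)$ be equally likely, with $\mathcal U(x_1)=\{z\}$, $\mathcal U(x_2)=\{z,z'\}$ and $\mathcal U(x_3)=\{z'\}$. Consider losses $v_y\mathbf 1[a\neq y]/4$.

For $v=(3,4,0)$, predicting $2$ at both $z$ and $z'$ has robust risk $3/12$. Any other prediction at $z$ gives risk at least $4/12$. For $v=(2,3,2)$, predicting $1$ at $z$ and $3$ at $z'$ has risk $3/12$. Again, any other prediction at $z$ gives at least $4/12$.

To have excess risk below $1/12$ for both losses, a probability vector $p=p(z)$ must have best responses $2$ and $1$, respectively. This requires $4p_2\ge3p_1$ and $2p_1\ge3p_2$, so $p=(0,0,1)$. But then the best response for the second loss is $3$, a contradiction.

**Summary of Results.** Section 4.2 defines a robust form of calibration and shows how to achieve it (Lemma 6). Section 4.3 derives the group guarantee for cost-sensitive losses (Lemma 7) and then for all losses (Lemma 8). Section 4.4 gives the implementation using ERM.

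### 4.1 Comparison to Prior Work on Omniprediction

When $\mathcal U(x)=\{x\}$, Theorem 5 is a deterministic panprediction guarantee of the kind obtained by Noarov and Roth (2026). In that setting, the conditional probability of the label is optimal for all losses and groups. Under attack, the distribution of inputs depends on the predictor, so there is no such fixed target.

The closest robust result is due to Frank and Niles-Weed (2024). For norm balls and a known distribution, they show that one function yields minimizers of all monotone adversarial surrogate risks over measurable predictors. This is an existence theorem, without groups or sample bounds.

Our proof uses the representation of losses as mixtures of cost-sensitive losses (Schervish, 1989), which Gibbs and Tibshirani (2025) used to build non-robust omnipredictors. Lemma 6 is guided by the submodularity of binary adversarial risk (Bungert, García Trillos and Murray, 2023) and by threshold decompositions for parametric cuts (Hochbaum, 2001).

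### 4.2 An Algorithm Achieving Robust Calibration

For $\theta\in[0,1]$, let $c_\theta(0)=\theta$ and $c_\theta(1)=1-\theta$. We use the superscript $\theta$ for the loss $c_\theta(y)\mathbf 1[a\ne y]$, whose benchmark class is $\mathcal H$.

For a label $b$ and sets $F,K\subseteq\mathcal X$, define
$$\mathrm{fix}_b(F,K)=\Pr[\,y=b,\ \mathcal U(x)\subseteq K,\ \mathcal U(x)\not\subseteq F\,],$$
$$\mathrm{harm}_b(F,K)=\Pr[\,y\ne b,\ \mathcal U(x)\cap K\ne\emptyset,\ \mathcal U(x)\cap F=\emptyset\,].$$
Suppose that we predict $b$ on $F$ and then extend this prediction to $K$. The examples in the first event are repaired, and those in the second become robust errors.

**Definition 2 (Robust calibration).** Let $\mathcal K$ be a family of sets. Write $F^1=F$ and $F^0=\mathcal X\setminus F$. The set $F$ is *$(\mathcal K,\eta,\kappa)$-calibrated at $\theta$* if, for all $K\in\mathcal K$ and $b\in\{0,1\}$,
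$$c_\theta(b)\,\mathrm{fix}_b(F^b,K)\le(1+\eta)\,c_\theta(1-b)\,\mathrm{harm}_b(F^b,K)+\kappa.\tag{1}$$

With no adversary, $\eta=0$ and $F=\{p>\theta\}$, the case $b=1$ reads $\mathbb E[(y-\theta)\mathbf 1[x\in K,\ p(x)\le\theta]]\le\kappa$. This is a one-sided consequence of multicalibration.

We need calibrated sets at all thresholds. They must also be nested, so that they are the level sets of one score. We construct them by bisection.

> **Algorithm 2.** Input: $\eta$ and independent samples $S_0,\dots,S_J$ of size $n$, where $J=\lceil\log_2n\rceil$.
>
> 1. Let $\mathcal K=\{r^{-1}(b):r\in\mathcal R(S_0),\ b\in\{0,1\}\}$. A move $(K,b)\in\mathcal K\times\{0,1\}$ is the rule equal to $b$ on $K$ and $\bot$ elsewhere.
> 2. Set $F_0=\mathcal X$ and $F_1=\emptyset$.
> 3. For $j=1,\dots,J$ and each odd multiple $\theta\in(0,1)$ of $2^{-j}$:
>    - Put $\theta^\pm=\theta\pm2^{-j}$. For a word $w$ of moves, let $F(w)=F_{\theta^+}\cup\big(f_w^{-1}(1)\cap F_{\theta^-}\big)$.
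>    - Draw $w$ as in Lemma 4, using $S_j$ and taking $\lambda(w,\cdot)$ to be the robust $\theta$-loss of $F(w)$. Set $F_\theta=F(w)$.
> 4. Let $\Theta=\{i2^{-J}:0\le i\le2^J\}$. Output $p(z)=\max\{\theta\in\Theta:z\in F_\theta\}+2^{-J-1}$.

By construction $F_{\theta^+}\subseteq F_\theta\subseteq F_{\theta^-}$, so $\{p>\theta\}=F_\theta$ for $\theta\in\Theta$. Each set is optimized only between its two neighbors. The next lemma shows that this restriction costs just a factor $J$.

**Lemma 6.** *With probability at least $1-\delta$, every $F_\theta$ with $\theta\in\Theta$ is $(\mathcal K,\eta,J\kappa_0)$-calibrated at $\theta$, where*
$$\kappa_0=\frac{16\ln(2^{J+3}|\mathcal K|^2/\delta)}{\eta n}.$$

*Proof.* Apply Lemma 4 to each draw, conditionally on $S_0$ and the earlier levels, with failure probability $\delta2^{-J}$. Assume that all its conclusions hold.

At $\theta\in\{0,1\}$, the left side of (1) is zero for both labels. We prove by induction that (1) holds with $\kappa=j\kappa_0$ at level $j$.

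Take $b=1$, and write $F=F_\theta$ and $A=F_{\theta^-}$, so that $F\subseteq A$. Prepending $(K,1)$ changes $F$ to $F\cup(K\cap A)$. Lemma 4 gives
$$(1-\theta)\,\mathrm{fix}_1(F,K\cap A)\le(1+\eta)\,\theta\,\mathrm{harm}_1(F,K\cap A)+\kappa_0.\tag{2}$$
The induction hypothesis at $\theta^-$, together with $\theta^-<\theta$, gives
$$(1-\theta)\,\mathrm{fix}_1(A,K)\le(1+\eta)\,\theta\,\mathrm{harm}_1(A,K)+(j-1)\kappa_0.\tag{3}$$
Splitting according to whether $\mathcal U(x)\subseteq A$, we have
$$\mathrm{fix}_1(F,K)=\mathrm{fix}_1(F,K\cap A)+\mathrm{fix}_1(A,K).$$
We also have
$$\mathrm{harm}_1(F,K)\ge\mathrm{harm}_1(F,K\cap A)+\mathrm{harm}_1(A,K).$$
Indeed, both events on the right are contained in the event on the left. They are disjoint, since $\mathcal U(x)$ meets $A$ in the first and misses $A$ in the second. Adding (2) and (3) proves (1) for $b=1$.

Prepending $(K,0)$ changes $F^0$ to $F^0\cup(K\cap F^0_{\theta^+})$. So the same argument proves the case $b=0$, after exchanging the labels, complementing the sets $F_\theta$, and replacing $\theta$ by $1-\theta$. ∎

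### 4.3 Guarantees for Every Group and Loss

**Lemma 7.** *Let $F$ be $(\mathcal K,\eta,\kappa)$-calibrated at $\theta$, with $\eta\ge0$. Let $h$ be any binary classifier. Suppose that $r$ imitates $(h,G)$ outside a set of mass $\mu$, and that $r^{-1}(0),r^{-1}(1)\in\mathcal K$. Then*
$$L^\theta_G(F)\le(1+\eta)\big(L_G^\theta(h)+\mathrm{Spill}^\theta_G(h)+\mu\big)+2\kappa.$$

*Proof.* Define $\mathrm{Bad}$ and $\mathrm{Err}$ as in the proof of Theorem 2, and put $K_b=r^{-1}(b)$. An example in $(G\cap\mathrm{Err})\setminus\mathrm{Bad}$ with label $b$ is counted by $\mathrm{fix}_b(F^b,K_b)$. An example counted by $\mathrm{harm}_b(F^b,K_b)$ lies in $\mathrm{Bad}\setminus\mathrm{Err}$. Summing (1) over $b$, with $K=K_b$, gives
$$\mathbb E\big[c_\theta(y)\mathbf 1_{(G\cap\mathrm{Err})\setminus\mathrm{Bad}}\big]\le(1+\eta)\,\mathbb E\big[c_\theta(y)\mathbf 1_{\mathrm{Bad}\setminus\mathrm{Err}}\big]+2\kappa.$$
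Add $\mathbb E[c_\theta(y)\mathbf 1_{\mathrm{Bad}\cap\mathrm{Err}}]$ to both sides, and use $\mathbb E[c_\theta(y)\mathbf 1_{\mathrm{Bad}}]\le L_G^\theta(h)+\mathrm{Spill}^\theta_G(h)+\mu$. ∎

The next lemma is proved in Appendix A.4. Its key point is that the same attack is worst for all thresholds at once: the adversary pushes the score as far from the label as possible.

**Lemma 8.** *Let $\eta\ge0$. Suppose that $L_G^\theta(F)\le(1+\eta)\mathsf{OPT}_G^\theta+\rho$ for every $\theta\in[0,1]$, both for $F=\{p>\theta\}$ and for $F=\{p\ge\theta\}$. Then every loss $\ell$ satisfies*
$$L_G^\ell(a_\ell\circ p)\le(1+\eta)\,\mathsf{OPT}_G^\ell+2\rho.$$

*Proof of Theorem 5.* Partition $\mathcal G$ into cells as in the proof of Theorem 2. For each cell and each $\theta\in\Theta$, choose $(h^*,G^*)$, with $G^*$ in the cell, that minimizes $L^\theta_{G^*}(h^*)+\mathrm{Spill}^\theta_{G^*}(h^*)$ to within $1/n$.

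There are $\exp(O(d\ln n))$ such pairs, and they do not depend on the samples. With probability at least $1-\delta/2$, Lemma 3 supplies an imitating rule for each of them. Apply Lemma 6 with failure probability $\delta/2$, and then Lemma 7. Since $L^\theta_G\le L^\theta_{G^*}+2/n$ within a cell, we obtain
$$L_G^\theta(F_\theta)\le(1+\eta)\,\mathsf{OPT}_G^\theta+O\Big(\frac{\ln n\,(d\ln^2n+\ln(1/\delta))}{\eta n}\Big)$$
for all $G\in\mathcal G$ and $\theta\in\Theta$.

For arbitrary $\theta\in[0,1]$, each of $\{p>\theta\}$ and $\{p\ge\theta\}$ equals $F_{\theta'}$ for some $\theta'\in\Theta$ with $|\theta-\theta'|\le2^{-J-1}$. Both $L_G^\theta(F)$ and $\mathsf{OPT}_G^\theta$ are 1-Lipschitz in $\theta$. So the bound extends to these sets at an additive cost of $3\cdot2^{-J-1}=O(1/n)$. Lemma 8 now gives the stated inequality, and the sample bounds follow as in Remark 1. ∎

### 4.4 Implementation Using an ERM Oracle

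Algorithms 1 and 2 are not computationally efficient. We now return to the setting of Ahmadi et al. (2024), where there are $g$ groups, $|\mathcal U(x)|\le k$ with $k\ge2$, and an oracle minimizes weighted 0-1 error over $\mathcal H$. We assume that we can list $\mathcal U(x)$, evaluate hypotheses, and test whether $z\in\mathcal U(G)$.

**Theorem 9.** *In this setting, there is a learner that makes $O(g\ln k/\varepsilon^3)$ oracle calls, runs in time polynomial in $g$, $k$, $\mathrm{vc}(\mathcal H)$, $1/\varepsilon$ and $\ln(1/\delta)$, and uses*
$$\tilde O\Big(\frac{\mathrm{vc}(\mathcal H)\ln^2k}{\varepsilon^2}+\frac{\ln(2g/\delta)}{\varepsilon^3}\Big)$$
*examples. With probability at least $1-\delta$, it outputs a deterministic score $p$ with $L^\ell_G(a_\ell\circ p)\le\mathsf{OPT}^\ell_G+\varepsilon$ for all groups and all losses.*

The learner obtains its rules from the algorithm of Feige et al. (2015) and replaces each random draw in Algorithm 2 by local search. The proof is in Appendix A.5.

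## 5 Conclusion

We showed that spillover is both necessary and sufficient for extending the multi-group benchmark to robust learning. For binary labels, one deterministic score meets the resulting benchmark for all groups and losses, and the adversary costs at most logarithmic factors in worst-case sample complexity. We have not determined the optimal logarithmic factors. It also remains open whether the $\varepsilon^{-3}$ term in Theorem 9 can be reduced to $\varepsilon^{-2}$ in polynomial time.

## References

- S. Ahmadi, A. Blum, O. Montasser, K. Stangl. Agnostic multi-robust learning using ERM. AISTATS, 2024. arXiv:2303.08944.
- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- I. Attias, A. Kontorovich, Y. Mansour. Improved generalization bounds for adversarially robust learning. JMLR, 2022.
- S. Balakrishnan, N. Haghtalab, D. Hsu, B. Lee, E. Zhao. Panprediction: Optimal predictions for any downstream task and loss. AISTATS, 2026.
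- L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. Information and Inference, 2023.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- U. Feige, Y. Mansour, R. Schapire. Learning and inference in the presence of corrupted inputs. COLT, 2015.
- N. Frank, J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. JMLR, 2024.
- I. Gibbs, R. Tibshirani. Sample-efficient omniprediction for proper losses. Preprint, 2025.
- I. Globus-Harris, M. Kearns, A. Roth. An algorithmic framework for bias bounties. FAccT, 2022.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
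- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
- D. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. JACM, 2001.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
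- G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML, 2021.
- M. Schervish. A general method for comparing probability assessors. Annals of Statistics, 1989.
- C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
- C. Xiang, S. Mahloujifar, P. Mittal. PatchCleanser: Certifiably robust defense against adversarial patches for any image classifier. USENIX Security, 2022.
- L. Zhang, D. Hsu, S. Balakrishnan. ShakyPrepend: A multi-group learner with improved sample complexity. arXiv:2603.07319, 2026.

## A Supplementary Materials

### A.1 Proof of Theorem 1

Choose $G\in\mathcal G$, $x\in G$ and $x'\notin G$ with a common perturbation $z$. Choose a group $G'\ni x'$. For $0<t<1/2$, put mass $1/2-t$ on $(x,1)$ and mass $1/2+t$ on $(x',0)$. Let $q=\Pr[f(z)=0]$.

On $G$, the constant $1$ has risk zero and spillover $1/2+t$, while $L_G(f)\ge q(1/2-t)$.

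On $G'$, compare $f$ with the constant $0$. If $x\notin G'$, the excess risk is at least $(1-q)(1/2+t)\ge2t(1-q)$. If $x\in G'$, it is at least
$$q(\tfrac12-t)+(1-q)(\tfrac12+t)-(\tfrac12-t)=2t(1-q).$$

For (a), take $t=1/6$. One of the two groups has excess risk at least $\max\{q,1-q\}/3\ge1/6$.

For (b), take $G'=\mathcal X$ and $\varepsilon=t^2$. Meeting the benchmark on $\mathcal X$ forces $q\ge1-t/2$. Meeting it on $G$ then forces $(1-t/2)(1/2-t)\le\alpha(1/2+t)+t^2$, which is false for small $t$. ∎

### A.2 Proof of Lemma 3

**Step 1: Adding an origin.** Let $W=\{(x',z):z\in\mathcal U(x')\}$. For $(h,G)\in\mathcal H\times\mathcal G$, define $\psi_{h,G}:W\to\mathcal Y\cup\{\bot\}$ to equal $h(z)$ if $x'\in G$, and $\bot$ otherwise. Let $\Psi$ be the class of these functions.

A *marked example* is a triple $e=(x,y,b)$ with $b\in\{0,1\}$. A function $\psi:W\to\mathcal Y\cup\{\bot\}$ *satisfies* $e$ if it passes all the following tests:

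- $\psi(x',z)\in\{y,\bot\}$, one test for each $(x',z)\in W$ with $z\in\mathcal U(x)$;
- if $b=1$, also $\psi(x,z)=y$, one test for each $z\in\mathcal U(x)$.

Whether $\psi_{h,G}$ passes a test at $(x',z)$ depends only on the bits $\mathbf 1[x'\in G]$ and $\mathbf 1[h(z)\ne y]$. By Sauer's lemma, $\Psi$ has at most $(eq/d)^{2d}$ pass/fail patterns on any $q\ge d$ tests.

Let $\mathrm{MAJ}$ be the pointwise vote that returns a label if more than half the voters return it, and $\bot$ otherwise. If more than half the voters pass a test of either type, then so does their vote.

**Step 2: A weak learner.** This step is the binomial bagging argument of Hanneke and Shaeiri (2026), applied to our tests. For each finite set of marked examples, fix a member of $\Psi$ that satisfies them all, or an arbitrary member if none does. Given a tuple $(e_i)$, write $\psi_I$ for the member assigned to $\{e_i:i\in I\}$. Define
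$$\mathrm{Bag}(e_1,\dots,e_m)=\mathrm{MAJ}(\psi_I:I\subseteq[m]).$$

Suppose that one member of $\Psi$ satisfies $e_1,\dots,e_{m+1}$. Let $B$ be the set of indices $i$ for which the bag of the other $m$ examples fails some test $\tau_i$ of $e_i$. Put $q=|B|$.

Draw $I\subseteq[m+1]$ uniformly, and set $\sigma_i=1$ if $i\notin I$ and $\sigma_i=-1$ otherwise. Let $i\in B$. If $i\in I$, then $\psi_I$ passes $\tau_i$. Conditionally on $i\notin I$, it fails with probability at least $1/2$. Hence, if $q\ge d$, Massart's finite class lemma gives
$$\frac q4\le\mathbb E\max_{\psi\in\Psi}\sum_{i\in B}\sigma_i\mathbf 1[\psi\text{ fails }\tau_i]\le\sqrt{4qd\ln(eq/d)}.$$
Thus $q/d\le64\ln(eq/d)$, which implies $q<500d$.

Set $m=1500d$. Consider any distribution on a finite set $E$ of marked examples that are all satisfied by one member of $\Psi$. By exchangeability, the bag of $m$ independent draws fails to satisfy a fresh draw with probability at most $500d/(m+1)<1/3$.

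**Step 3: Compression.** We boost this learner, as in Montasser et al. (2019). Let $E$ be as above, with $1\le|E|\le n$. By the minimax theorem, there is a distribution on $E^m$ whose bag fails each $e\in E$ with probability at most $1/3$.

Draw $T=\lfloor18\ln n\rfloor+1$ such bags independently. By Hoeffding's inequality, the probability that at least half of them fail a given $e$ is at most $\exp(-T/18)<1/n$. So some vote $\psi$ of $T$ bags satisfies all of $E$. It is determined by a sequence of $s=mT=O(d\ln n)$ marked examples.

**Step 4: Removing the origin.** Given $\psi$, let $r_\psi(z)$ be a fixed choice among the labels $\psi(x',z)\ne\bot$ with $(x',z)\in W$, or $\bot$ if there are none. If $\psi$ satisfies $(x,y,b)$, then $r_\psi$ takes values in $\{y,\bot\}$ on $\mathcal U(x)$. If $b=1$, it equals $y$ there.

Let $\mathcal R(S)$ contain the constant rule $\bot$ and the rule obtained from each sequence of $s$ sample indices and $s$ marks. Then $|\mathcal R(S)|\le(2n)^s+1$. This is a non-uniform cover in the spirit of Hopkins et al. (2022).

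Fix $(h,G)$. Let $E$ consist of the safe examples of $S$, each marked with $b=\mathbf 1[x\in G]$. The function $\psi_{h,G}$ satisfies all of them. Indeed, if $(x',z)\in W$, $x'\in G$ and $z\in\mathcal U(x)$, then $z\in\mathcal U(x)\cap\mathcal U(G)$, so $h(z)=y$. By Step 3, some rule in $\mathcal R(S)$ imitates $(h,G)$ at every example of $S$. If $E$ is empty, the constant rule does.

Each fixed sequence of indices and marks defines a rule that is independent of at least $n-s$ examples. The probability that this rule imitates $(h,G)$ at all of them, but fails on mass greater than $\mu$, is at most $\exp(-\mu(n-s))$. If $n\ge2s$, a union bound proves the lemma with
$$\mu=\frac2n\ln\frac{(2n)^s+1}{\delta}.$$
If $n<2s$, the claimed bound is trivial. ∎

### A.3 Proof of Lemma 4

Put $\beta=\eta/8$ and $S=(\xi_1,\dots,\xi_n)$. The distribution $Q_S$ is well defined, because $\sum_w(2M)^{-|w|}=2$. For a fixed move $r$,
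$$Q_S(w)\exp\Big(\beta\sum_i\Delta_{w,r}(\xi_i)\Big)=2M\,Q_S(rw).$$
Since $w\mapsto rw$ is injective, summing over $w$ and averaging over $S$ gives
$$\mathbb E_{S,w}\exp\Big(\beta\sum_i\Delta_{w,r}(\xi_i)\Big)\le2M.\tag{4}$$

We next use the fact that privacy implies generalization (Dwork et al., 2015), in the following direct form. Changing one example changes both the numerator and the normalizer of $Q_S(w)$ by a factor of at most $e^\beta$. By Bayes' rule, the law of each $\xi_i$ given $w$ therefore has density in $[e^{-2\beta},e^{2\beta}]$ with respect to $\mathcal D$. Consequently,
$$\mathbb E[\Delta_{w,r}(\xi_i)\mid w]\ \ge\ V_{w,r}:=e^{-2\beta}\,\mathbb E_{\mathcal D}\Delta_{w,r}^+-e^{2\beta}\,\mathbb E_{\mathcal D}\Delta^-_{w,r}.$$

Jensen's inequality, applied to (4) conditionally on $w$, gives $\mathbb E\exp(\beta nV_{w,r})\le2M$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $V_{w,r}\le\ln(2M^2/\delta)/(\beta n)$ for all $r$. Multiply by $e^{2\beta}\le2$ and use $e^{4\beta}\le1+\eta$. ∎

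### A.4 Proof of Lemma 8

Fix $\ell$ and write $t=t_\ell$, which takes values in $[-1,1]$. Define
$$V(q)=\min_a\big(\ell(a,0)-q\,t(a)\big)\ge0,\qquad\varphi(u)=\sup_{q\in[0,1]}\big(V(q)+qu\big).$$
The function $\varphi$ is convex on $\mathbb R$, and its right derivative $\theta(u)$ lies in $[0,1]$. Every action satisfies $\ell(a,0)\ge\varphi(t(a))$. If $a$ is a best response to $q$, then $\ell(a,0)=V(q)+q\,t(a)$. In that case equality holds, and $q$ is a subgradient of $\varphi$ at $t(a)$.

Let $\nu_0=\varphi(-1)\ge V(0)$ and $\nu_1=\varphi(1)-1\ge V(1)$. Both are nonnegative. For $u\in[-1,1]$,
$$\varphi(u)=\nu_0+\int_{-1}^u\theta(s)\,ds,\qquad\varphi(u)-u=\nu_1+\int_u^1(1-\theta(s))\,ds.$$
For a predictor $f$, define the classifier $f_s(z)=\mathbf 1[t(f(z))>s]$. Since $\ell(a,1)=\ell(a,0)-t(a)$,
$$\ell(f(z),y)\ge\nu_y+\int_{-1}^1c_{\theta(s)}(y)\,\mathbf 1[f_s(z)\ne y]\,ds,\tag{5}$$
with equality when $f=a_\ell\circ p$.

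A supremum over $z$ in any nonempty set commutes with this integral. For $y=0$, both orders give $\int_{-1}^{\sup_zt(f(z))}\theta(s)\,ds$. For $y=1$, both give $\int_{\inf_zt(f(z))}^1(1-\theta(s))\,ds$.

Put $\nu=\mathbb E[\mathbf 1[x\in G]\,\nu_y]\ge0$. Apply (5) to $h\in\mathcal H_\ell$, and take the supremum over $\mathcal U(x)\cap\mathcal U(G)$ whenever this set is nonempty, as it is for all $x\in G$. Since $h_s\in\mathcal H$ and $\nu_y\ge0$, taking expectations gives
$$\mathsf{OPT}_G^\ell\ge\nu+\int_{-1}^1\mathsf{OPT}_G^{\theta(s)}\,ds.\tag{6}$$
For $f=a_\ell\circ p$, equality in (5) gives
$$L_G^\ell(f)=\nu+\int_{-1}^1L_G^{\theta(s)}(f_s)\,ds.\tag{7}$$

Now $p(z)$ is a subgradient of $\varphi$ at $t(f(z))$. By convexity, $t(f(z))>s$ implies $p(z)\ge\theta(s)$, and $t(f(z))\le s$ implies $p(z)\le\theta(s)$. Since $f_s(z)$ depends only on $p(z)$, the classifier $f_s$ is either $\{p>\theta(s)\}$ or $\{p\ge\theta(s)\}$. Apply the hypothesis of the lemma to the integrand of (7), and compare with (6). ∎

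### A.5 Proof of Theorem 9

It suffices to obtain excess risk $O(\varepsilon)$ with failure probability $O(\delta)$, for $\varepsilon\le1/2$. Use the grid $\Theta$ with $J=\lceil\log_2(1/\varepsilon)\rceil$.

**Finding the rules.** Fix $G$ and $\theta\in\Theta$. For $v:\mathcal X\to[0,1]$, let
$$\Phi(v)=\mathbb E\Big[c_\theta(y)\max_{z\in\mathcal U(x)\cap\mathcal U(G)}|v(z)-y|\Big].$$
Let $\hat\Phi$ be its empirical version on $n$ examples. For binary $h$, we have $\Phi(h)=L^\theta_G(h)+\mathrm{Spill}^\theta_G(h)$.

We run the algorithm of Feige et al. (2015), in the weighted form of Ahmadi et al. (2024). Each example for which $\mathcal U(x)\cap\mathcal U(G)$ is nonempty runs Hedge over that set, with reward $\mathbf 1[h_i(z)\ne y]$ in round $i$. The oracle chooses $h_i$ to minimize the error under the current Hedge distributions, with the examples weighted by $c_\theta(y)$.

In every round this error, divided by $n$, is at most $\min_h\hat\Phi(h)$. Hedge has average regret $O(\sqrt{\ln k/T})$. So after $T=O(\ln k/\varepsilon^2)$ rounds, $v=\frac1T\sum_ih_i$ satisfies $\hat\Phi(v)\le\min_h\hat\Phi(h)+\varepsilon$. Over all $G$ and $\theta$, this takes $O(g\ln k/\varepsilon^3)$ calls.

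Next we bound $|\hat\Phi-\Phi|$ on the convex hull of $\mathcal H$. The sample has at most $nk$ perturbations. By Hoeffding's inequality, every convex combination is within $u$, on all of them, of an average of $\lceil\ln(2nk)/u^2\rceil$ hypotheses. By Sauer's lemma, the loss class therefore has log covering number $O(\mathrm{vc}(\mathcal H)\ln^2(nk)/u^2)$ at scale $u$.

Dudley's entropy bound, truncated at $n^{-1/2}$, gives Rademacher complexity $O\big(\sqrt{\mathrm{vc}(\mathcal H)/n}\,\ln(nk)\ln n\big)$. Hence
$$n=\tilde O\big((\mathrm{vc}(\mathcal H)\ln^2k+\ln(g/\delta))/\varepsilon^2\big)$$
examples ensure, with probability at least $1-\delta$, that $\Phi(v)\le\mathsf{OPT}_G^\theta+3\varepsilon$ for all $G$ and $\theta$.

As Hanneke and Shaeiri (2026) do with their bagged score, we consider every threshold of $v$. Let $h^{(\tau)}=\mathbf 1[v>\tau]$. For $\tau$ uniform in $[0,1)$, the event $\max_zv(z)>\tau$ has probability $\max_zv(z)$, and the event $\min_zv(z)\le\tau$ has probability $1-\min_zv(z)$. Thus $\mathbb E_\tau\Phi(h^{(\tau)})=\Phi(v)$. So one of the at most $T$ distinct classifiers $h^{(\tau)}$ has $\Phi(h^{(\tau)})\le\mathsf{OPT}_G^\theta+3\varepsilon$.

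For every $G$, $\theta$ and $\tau$, include in $\mathcal R$ the rule equal to $h^{(\tau)}$ on $\mathcal U(G)$ and $\bot$ elsewhere. It imitates $(h^{(\tau)},G)$ at every example. These rules give $M=O(gT/\varepsilon)$ moves.

**Combining the rules.** Run Algorithm 2 with these rules and fresh samples, replacing each random draw by the following search. Start from the empty word, and prepend a move whenever it lowers the average loss on $S_j$ by more than $\alpha=\varepsilon/J$. The search stops within $1/\alpha$ steps.

There are at most $(M+1)^{1+1/\alpha}$ words of length at most $1+1/\alpha$. Conditionally on the earlier levels, Hoeffding's inequality shows that
$$O\Big(\frac{\ln M}{\alpha^3}+\frac{\ln(2^J/\delta)}{\alpha^2}\Big)$$
examples per level estimate all their losses to within $\alpha$, with total failure probability $\delta$. The final word at every threshold then has $\mathbb E_{\mathcal D}\Delta_{w,r}\le3\alpha$ for all $r$.

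This is the conclusion of Lemma 4 with $\eta=0$ and additive term $3\alpha$. By the induction in Lemma 6, every $F_\theta$ is $(\mathcal K,0,3\varepsilon)$-calibrated. Lemma 7 gives $L^\theta_G(F_\theta)\le\mathsf{OPT}^\theta_G+9\varepsilon$ on the grid. Passing to all $\theta\in[0,1]$ costs $O(\varepsilon)$, as in the proof of Theorem 5, and Lemma 8 extends the bound to all losses.

The number of moves, the number of thresholds and the length of each word are polynomial. Hence so is the time needed to train and to evaluate $p$. ∎
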